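# A SHORT PROOF OF THE CONVERGENCE OF GENERALIZED PROJECTIONS IN REFLEXIVE STRICTLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Ibaraki, Kimura, and Takahashi. In a smooth, reflexive, and strictly convex Banach space, if closed convex sets converge to a nonempty set in the sense of Mosco, then their generalized projections converge weakly at each point, and strongly when the space has the Kadec-Klee property. One chain of inequalities gives both conclusions. The same chain proves the theorems of these authors on resolvents of maximal monotone operators, under their hypotheses.

## 1. Introduction

In a Hilbert space, the metric projection of a point $x$ onto a nonempty closed convex set $C$ minimizes

$$\|x-y\|^2=\|x\|^2-2\langle x,y\rangle+\|y\|^2 \tag{1.1}$$

over $y\in C$. The two sides of (1.1) lead to different mappings in a smooth, reflexive, and strictly convex Banach space $E$. The left side gives the metric projection $P_C$. The right side, with $\langle x,y\rangle$ replaced by $\langle Jx,y\rangle$ for the duality mapping $J$, gives the *generalized projection* $\Pi_C$ of Alber [1].

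Suppose that nonempty closed convex sets $C_n\subset E$ converge to a nonempty set $C_0$ in the sense of Mosco [10]. Tsukada [15] showed that $P_{C_n}x$ tends to $P_{C_0}x$ weakly, and strongly if $E$ has the Kadec-Klee property. Ibaraki, Kimura, and Takahashi [6, Theorems 3.1 and 4.1] established the same conclusions for $\Pi_{C_n}x$ and applied them to resolvents. Later, Resmerita [12] studied the stability of Bregman projections. Butnariu, Resmerita, and Sabach [5] treated generalized proximal mappings, for which they passed from weak to strong convergence by total convexity. For further work on resolvents, see [4, 9].

The proof in [6] starts from the variational inequality characterizing $\Pi_{C_n}x$ and derives boundedness from it by contradiction. It then identifies the weak limit by approximating every point of $C_0$, and passes to the limit a second time to control the norms. The application to resolvents requires another boundedness argument and a lemma on Mosco limits of convex hulls.

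Our purpose is to replace all of these steps by a single passage to the limit. We take a weak limit $z$ of a subsequence together with a limit $r$ of its norms. The defect $r^2-\|z\|^2$ is normally discarded when lower semicontinuity is invoked. We keep it, and the resulting inequality (3.1) shows at once that the defect vanishes and that $z$ is the projection. Only one point of $C_0$ has to be approximated. For projections, the argument uses neither the variational inequality nor any property of $J$.

The ingredients are classical. Comparing minimizers with an approximating sequence and then using weak compactness is the direct method of variational convergence [2, 10], and it also underlies [6]. Lemma 3.1 below is a well-posedness statement of a familiar type; compare [3]. What we contribute is the shorter argument, and its use for projections and resolvents alike.

Sections 3 and 4 treat weak and strong convergence of projections, and Section 5 treats resolvents. We use no result of [6]. The converse statement [6, Theorem 4.2], which has different hypotheses, is not considered here.

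## 2. Preliminaries

Throughout, $E$ is a real Banach space and $E^*$ is its dual. Strong and weak convergence are written $\to$ and $\rightharpoonup$. For $x^*\in E^*$ and $y\in E$, put

$$W(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2. \tag{2.1}$$

Since $\langle x^*,y\rangle\le\|x^*\|\|y\|$, we have

$$W(x^*,y)\ge(\|y\|-\|x^*\|)^2. \tag{2.2}$$

Let $E$ be reflexive and strictly convex. The function $W(x^*,\cdot)$ is then continuous, strictly convex, and coercive. Hence it has exactly one minimizer on each nonempty closed convex set $C\subset E$, which we denote by $\pi_C^*x^*$; see [1, 8]. If $E$ is also smooth, let $Jx$ be the unique functional with $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. The generalized projection is, by definition,

$$\Pi_Cx=\pi_C^*(Jx). \tag{2.3}$$

For a sequence $\{C_n\}$ of subsets of $E$, let $\text{s-Li}_nC_n$ consist of the strong limits of sequences $\{y_n\}$ with $y_n\in C_n$ for every $n$. Let $\text{w-Ls}_nC_n$ consist of the weak limits of sequences $\{z_i\}$ with $z_i\in C_{n_i}$, where $n_1<n_2<\cdots$. We write $C_0=\text{M-lim}_nC_n$ when

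$$\text{s-Li}_nC_n=C_0=\text{w-Ls}_nC_n. \tag{2.4}$$

A nonempty Mosco limit $C_0$ of convex sets is closed and convex. Indeed, the function $y\mapsto\limsup_n\operatorname{dist}(y,C_n)$ is finite, nonnegative, convex, and 1-Lipschitz, and its zero set is $\text{s-Li}_nC_n$. Clearly, every closed set containing all the $C_n$ also contains $C_0$.

## 3. Weak convergence of the projections

The following lemma is the only place where a subsequence is extracted.

**Lemma 3.1.** *Let $C_0$ be a nonempty closed convex subset of a reflexive and strictly convex Banach space $E$. Let $x^*\in E^*$ and $p=\pi^*_{C_0}x^*$. Suppose that a sequence $\{x_n\}\subset E$ satisfies the following conditions:*

(a) $\limsup_nW(x^*,x_n)\le W(x^*,p)$;

(b) *every weak subsequential limit of $\{x_n\}$ belongs to $C_0$.*

*Then $x_n\rightharpoonup p$ and $\|x_n\|\to\|p\|$.*

*Proof.* By (a) and (2.2), $\{x_n\}$ is bounded. Thus any subsequence has a further subsequence with $x_{n_i}\rightharpoonup z$ and $\|x_{n_i}\|\to r$, where necessarily $r\ge\|z\|$. Using (2.1), then (a), and then $z\in C_0$, we get

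$$W(x^*,z)+\bigl(r^2-\|z\|^2\bigr)=\lim_{i\to\infty}W(x^*,x_{n_i})\le W(x^*,p)\le W(x^*,z). \tag{3.1}$$

Hence $r=\|z\|$ and equality holds throughout, so $z=p$ by uniqueness of the minimizer. As the first subsequence was arbitrary, both assertions follow. □

**Theorem 3.2.** *Let $E$ be a reflexive and strictly convex Banach space, and let $\{C_n\}$ be a sequence of nonempty closed convex subsets of $E$ with $\text{M-lim}_nC_n=C_0\ne\emptyset$. Then $C_0$ is closed and convex and, for every $x^*\in E^*$,*

$$\pi^*_{C_n}x^*\rightharpoonup\pi^*_{C_0}x^*,\qquad \|\pi^*_{C_n}x^*\|\to\|\pi^*_{C_0}x^*\|. \tag{3.2}$$

*In particular, if $E$ is smooth, then $\Pi_{C_n}x\rightharpoonup\Pi_{C_0}x$ for every $x\in E$.*

*Proof.* We saw in Section 2 that $C_0$ is closed and convex. Put $x_n=\pi^*_{C_n}x^*$ and $p=\pi^*_{C_0}x^*$, and choose $y_n\in C_n$ with $y_n\to p$. By minimality,

$$W(x^*,x_n)\le W(x^*,y_n)\to W(x^*,p), \tag{3.3}$$

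which gives (a). Condition (b) holds because $\text{w-Ls}_nC_n=C_0$. Lemma 3.1 now yields (3.2). For the last assertion, take $x^*=Jx$. □

This contains [6, Theorem 3.1], where the sets $C_n$ and the point $x$ are taken in a fixed closed convex set $C$. In that case $C_0\subset C$, as noted in Section 2.

## 4. Strong convergence of the projections

Recall that $E$ has the *Kadec-Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ together imply $x_n\to x$. The premises of this implication are exactly the conclusions in (3.2), so no further estimate is needed.

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, suppose that $E$ has the Kadec-Klee property. Then $\pi^*_{C_n}x^*\to\pi^*_{C_0}x^*$ for every $x^*\in E^*$. In particular, if $E$ is smooth, then $\Pi_{C_n}x\to\Pi_{C_0}x$ for every $x\in E$.*

*Proof.* Apply the Kadec-Klee property to (3.2). □

In [6, Theorem 4.1], the assumption on the smooth space $E$ is that the norm of $E^*$ is Fréchet differentiable. By a classical characterization, also used in [6], this holds exactly when $E$ is reflexive and strictly convex and has the Kadec-Klee property; see [14]. Thus Theorem 4.1 contains that result.

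## 5. Convergence of resolvents

An operator $A:E\rightrightarrows E^*$ is *monotone* if $\langle u^*-v^*,u-v\rangle\ge0$ whenever $u^*\in Au$ and $v^*\in Av$. It is *maximal monotone* if, in addition, its graph is not properly contained in that of another monotone operator. In that case $A^{-1}0$ is closed and convex. If, moreover, $E$ is smooth, reflexive, and strictly convex, then $(J+\lambda A)^{-1}$ is a single-valued mapping defined on all of $E^*$ for each $\lambda>0$; see [13].

Lemma 3.1 does not require $x_n$ to be a projection, so we can apply it to resolvents directly. The next theorem comprises [6, Theorems 5.2 and 5.3]. The comparison (5.3) in its proof is a standard property of resolvents; see, for instance, [7].

**Theorem 5.1.** *Let $E$ be a smooth, reflexive, and strictly convex Banach space, and let $A_0,A_1,A_2,\dots$ be maximal monotone operators from $E$ to $E^*$. Assume that $\text{M-lim}_nA_n^{-1}0=A_0^{-1}0\ne\emptyset$ and that*

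$$\text{w-Ls}_nA_n^{-1}w_n^*\subset A_0^{-1}0\quad\text{whenever } w_n^*\to0 \text{ in } E^*. \tag{5.1}$$

*Let $x^*\in E^*$, and let $\{\lambda_n\}$ be positive numbers tending to $\infty$. Then $(J+\lambda_nA_n)^{-1}x^*$ converges weakly to $\pi^*_{A_0^{-1}0}x^*$. The convergence is strong if $E$ has the Kadec-Klee property.*

*Proof.* Put $C_0=A_0^{-1}0$, $p=\pi^*_{C_0}x^*$, and $x_n=(J+\lambda_nA_n)^{-1}x^*$. Then

$$w_n^*:=\frac{x^*-Jx_n}{\lambda_n}\in A_nx_n. \tag{5.2}$$

Choose $y_n\in A_n^{-1}0$ with $y_n\to p$. Expanding (2.1), and then using (2.2) and the monotonicity of $A_n$, we find

$$W(x^*,y_n)-W(x^*,x_n)=W(Jx_n,y_n)+2\lambda_n\langle w_n^*,x_n-y_n\rangle\ge0. \tag{5.3}$$

So (3.3) holds again, and with it (a). By (2.2), $\{x_n\}$ is bounded, and hence $\|w_n^*\|\le(\|x^*\|+\|x_n\|)/\lambda_n\to0$. Since $x_n\in A_n^{-1}w_n^*$, assumption (5.1) gives (b). By Lemma 3.1, $x_n\rightharpoonup p$ and $\|x_n\|\to\|p\|$, which proves both assertions. □

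As observed in [6], the hypotheses on the operators are automatic when every $A_n$ equals one maximal monotone operator $A$ having a zero. Indeed, the constant sequence of closed convex sets $A^{-1}0$ converges to itself. Also, if $z_i\rightharpoonup z$ and $Az_i\ni z_i^*\to0$, then monotonicity gives $\langle-v^*,z-v\rangle\ge0$ for all $v^*\in Av$, so $0\in Az$ by maximality. This verifies (5.1). For smooth $E$ whose dual norm is Fréchet differentiable, we recover Reich's theorem [11] that $(J+\lambda A)^{-1}x^*\to\pi^*_{A^{-1}0}x^*$ as $\lambda\to\infty$.

## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Lecture Notes in Pure and Appl. Math., vol. 178, Dekker, New York, 1996, pp. 15–50.

[2] H. Attouch, *Variational Convergence for Functions and Operators*, Pitman, Boston, 1984.

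[3] G. Beer and R. Lucchetti, *Convex optimization and the epi-distance topology*, Trans. Amer. Math. Soc. **327** (1991), 795–813.

[4] D. Butnariu, S. Reich, and S. Sabach, *A strong convergence theorem for resolvents of monotone operators*, J. Convex Anal. **17** (2010).

[5] D. Butnariu, E. Resmerita, and S. Sabach, *A Mosco stability theorem for the generalized proximal mapping*, Nonlinear Analysis and Optimization I, Contemp. Math., Amer. Math. Soc., Providence, 2010, pp. 99–110.

[6] T. Ibaraki, Y. Kimura, and W. Takahashi, *Convergence theorems for generalized projections and maximal monotone operators in Banach spaces*, Abstr. Appl. Anal. **2003** (2003), no. 10, 621–629.

[7] S. Kamimura, F. Kohsaka, and W. Takahashi, *Weak and strong convergence theorems for maximal monotone operators in a Banach space*, Set-Valued Anal. **12** (2004), 417–429.

[8] A. A. Khan, J. Li, and S. Reich, *Generalized projections on general Banach spaces*, arXiv:2207.09317, 2022.

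[9] Y. Kimura, *On equivalent conditions for strong convergence of resolvents for a sequence of maximal monotone operators* (Japanese), RIMS Kôkyûroku **1415** (2005), 139–145.

[10] U. Mosco, *Convergence of convex sets and of solutions of variational inequalities*, Advances in Math. **3** (1969), 510–585.

[11] S. Reich, *Constructive techniques for accretive and monotone operators*, Applied Nonlinear Analysis, Academic Press, New York, 1979, pp. 335–345.

[12] E. Resmerita, *On total convexity, Bregman projections and stability in Banach spaces*, J. Convex Anal. **11** (2004), no. 1, 1–16.

[13] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[14] W. Takahashi, *Nonlinear Functional Analysis. Fixed Point Theory and Its Applications*, Yokohama Publishers, Yokohama, 2000.

[15] M. Tsukada, *Convergence of best approximations in a smooth Banach space*, J. Approx. Theory **40** (1984), no. 4, 301–309.
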